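# Short Proofs of the Economic Properties and Computational Hardness of Trust-Based Task Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalised Trust-Based Mechanism (GTBM) of Ramchurn et al. (2009) allocates tasks to agents that may fail, using the agents' opinions of one another. Its designers show that it is incentive compatible, efficient and individually rational in expectation, and that its allocation problem is NP-complete and hard to approximate. We give short proofs of all of these statements.

The economic properties follow from one accounting identity. The assumptions are the original ones: agents are risk neutral, task completion is observed, and agents forecast completion by applying a common trust model to their own opinions and the others' reports. The complexity result follows from a direct reduction from Exact Cover with a single task performer. This removes the original proof's dependence on probabilistically checkable proofs, and it excludes every finite approximation ratio in polynomial time unless P = NP.

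## 1. Introduction

When work is contracted out, the lowest price is not always the best offer. A courier may lose a parcel, a computing provider may miss a deadline, and a translator may return an unusable text. What is known about these risks is usually spread among customers and competitors, who may gain by distorting it. A protocol for allocating such tasks must therefore elicit opinions about reliability along with costs and valuations.

Ramchurn, Mezzetti, Giovannucci, Rodriguez-Aguilar, Dash, and Jennings (2009) designed the GTBM for this purpose. Their main result has two parts. The economic part (their Propositions 4–6 and Section 4.4) says that the GTBM is incentive compatible and efficient, and that it is individually rational for suitable fees. The computational part (their Proposition 7) says that the allocation problem is NP-complete, and that it has no polynomial-time $n^{1-\epsilon}$-approximation unless P = ZPP, where $n$ counts bids and valuations.

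Their proof of the first part expands expected values and expected payments separately, as sums over subsets of tasks. Their proof of the second quotes a theorem on combinatorial exchanges, which rests on the theory of probabilistically checkable proofs (PCPs). We show that neither step is needed. Specifically:

1. We derive the economic part from an identity that holds for each outcome of execution. The argument covers arbitrary trust functions, both of the original equilibrium notions (each under its original assumption on beliefs), and the minimum marginal contribution fee.

2. We prove the computational part from the NP-completeness of Exact Cover, which is the only external result we use. Unless P = NP, no finite ratio is achievable in polynomial time, with or without free disposal. This implies the original statement.

The two simplifications differ in size. The first condenses an argument that was already short, and its principle is still that of Groves (1973). The second replaces a deep theorem by a one-line count.

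Section 2 reviews earlier work, and Section 3 illustrates the identity on a single task. Section 4 proves the economic part, Section 5 proves the computational part, and Section 6 discusses their scope.

## 2. Related Work

Aligning each agent's utility with social welfare is the idea behind the mechanisms of Groves (1973). Porter, Ronen, Shoham, and Tennenholtz (2002, 2008) adapted it to agents that can fail. They define welfare outcome by outcome, as we do, and their mechanism for dependent tasks pays according to the tasks actually completed. Mezzetti (2004) handles general interdependent valuations by basing transfers on realised payoffs, which are reported in a second stage. The trust model, the GTBM and the fee of Section 4.4 are due to Ramchurn et al. (2009).

The same principle appears later in the execution-contingent mechanism of Ceppi, Gatti, and Gerding (2011) and in the data-driven mechanisms of Bergemann et al. (2024). The closest later treatment is by Zhao, Ramchurn, and Jennings (2015). They prove ex-post truthfulness by separating an agent's success from its failure and recombining the terms through a multilinearity condition. Their extension to trust, stated without a full proof, also requires multilinear aggregation of opinions. In the present model, neither the case split nor a condition on the aggregation is needed.

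On the computational side, Ramchurn et al. rely on Sandholm, Suri, Gilpin, and Levine (2002). The $n^{1-\epsilon}$ bound there goes back, through Sandholm (2002), to Håstad's (1999) PCP-based theorem on cliques. Babaioff, Briest, and Krysta (2008) showed that surplus in a combinatorial exchange is inapproximable even with free disposal and bundles of at most three goods. Thus the inapproximability of surplus is known, and encoding packing problems as bids is standard. We claim neither idea. What we supply is a particularly small reduction made directly to the GTBM problem.

## 3. The Single Requester, Single Task Case

We begin with an example that displays the whole economic argument. Nothing later depends on it.

**Example 1.** *A publisher values a usable translation at 100. Translators 1 and 2 have costs 20 and 50. Both believe that translator 1 succeeds with probability 0.5 and translator 2 with probability 0.9. Trust is the average of the two opinions.*

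Hiring translator 1 gives expected welfare 30 and hiring translator 2 gives 40, so translator 2 is hired. Let $\kappa\in\{0,1\}$ indicate success, and let $B_i$ be a fee that $i$ cannot influence. The mechanism pays the winner $100\kappa-B_2$, out of which the winner bears its cost of 50. It pays the loser $100\kappa-50-B_1$. Hence, before fees, each translator receives exactly the realised welfare $100\kappa-50$.

Translator 1 could win the job by disparaging its rival. It would again receive the realised welfare, now $100\kappa-20$, whose expectation is only 30. Winners and losers therefore need no separate treatment, and neither do success and failure.

## 4. The Generalised Trust-Based Mechanism

We now define the general setting and the mechanism, and then prove its economic properties. The single task mechanism is the special case with one task and one requester whose valuation is known.

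### 4.1 The Task Allocation Setting

Let $\mathcal I$ be a finite set of agents and $\mathcal T$ a finite set of tasks. An *assignment* names a task, its requester and its performer. An *allocation* $K$ is a set of assignments. The family $\mathcal K$ of feasible allocations is fixed and contains $\varnothing$. Once $K$ has been attempted, the centre observes the set $S\subseteq K$ of completed assignments.

Agent $i$ has a private type $\theta_i=(v_i,c_i,\eta_i)$, where:

- $v_i(S)\in[0,\infty)$ is its value for the completed assignments that it requested;
- $c_i(K)\in[0,\infty]$ is its cost of attempting its assignments, which is zero if it performs none;
- $\eta_i\in H_i$ lists its opinions about the agents' reliability. Originally $H_i$ is a cube of probabilities, but any non-empty set will do.

If it is paid $r_i$, its utility is $v_i(S)-c_i(K)+r_i$, and it maximises the expectation of this quantity. Staying out gives utility zero.

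A public *trust model* assigns to each allocation $K$ and opinion profile $\eta$ a probability distribution $tr(\cdot\mid K,\eta)$ on the subsets of $K$. We place no further condition on it.¹ The *expected welfare* of $K$ at a profile $\theta=(v,c,\eta)$ is

$$
W(K;\theta)=\mathbb E_{S\sim tr(\cdot\mid K,\eta)}\sum_{j\in\mathcal I}\bigl[v_j(S)-c_j(K)\bigr].\tag{1}
$$

We must also say how agents forecast completion. The following is the convention of Ramchurn et al. (2009, Section 3.3).

**Assumption 1.** *Whatever it reports, an agent forecasts $S$ by applying the trust model to its own true opinions and the reported opinions of the others.*

When discussing agent $i$, we let $\theta$ consist of **$i$'s true type and the other agents' reports**. Agent $i$'s forecast is then $tr(\cdot\mid K,\eta)$. We write $\overline u_i(\widehat\theta_i;\theta)$ for its expected utility from reporting $\widehat\theta_i$.

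**Definition 1.** *A mechanism is:*

- ***incentive compatible*** *if $\overline u_i(\theta_i;\theta)\ge\overline u_i(\widehat\theta_i;\theta)$ for all $i$, $\theta$ and $\widehat\theta_i$;*
- ***efficient*** *if, given truthful reports $\theta$, it selects a maximiser of $W(\cdot\,;\theta)$;*
- ***individually rational*** *if $\overline u_i(\theta_i;\theta)\ge0$ for all $i$ and $\theta$.*

This definition covers both of the original equilibrium notions (their Definitions 7 and 8). If Assumption 1 holds whatever the others report, the first condition says that truth-telling is a dominant strategy. If it holds only when the others are truthful, we read $\theta_{-i}$ as their true types, and the same condition says that truth-telling is an ex-post Nash equilibrium.

> ¹ Ramchurn et al. specify, for each requester, the distribution of its completed assignments. To recover their formulas, let $tr$ be the product of these distributions. Any other joint distribution with these marginals gives the same expectations below, since each $v_j$ depends only on $j$'s own requests.

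### 4.2 The Allocation Rule and Payments

Given reports $\widehat\theta$, the GTBM selects, with arbitrary tie-breaking,

$$
K\in\arg\max_{K'\in\mathcal K}W(K';\widehat\theta).\tag{2}
$$

After observing $S$, it pays agent $i$

$$
r_i=\sum_{j\ne i}\bigl[\widehat v_j(S)-\widehat c_j(K)\bigr]-B_i(\widehat\theta_{-i}),\tag{3}
$$

where the *fee* $B_i$ is a real-valued function of the other agents' reports. These are Equations (16) and (17) of Ramchurn et al., with $S$ in place of their indicator functions. Since $W(\varnothing;\widehat\theta)\ge0$, the selected allocation has finite reported costs, so the payments are finite.

### 4.3 Economic Properties

We add the payment to the agent's own value and cost before taking any expectation.

**Proposition 1.** *Under Assumption 1, for every trust model and all fees, the GTBM is incentive compatible and efficient. With zero fees it is also individually rational.*

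*Proof.* Fix $i$ and $\theta$. Let $i$ report any $\widehat\theta_i$, and let $K$ be the allocation selected. By (3), for every outcome $S$,

$$
v_i(S)-c_i(K)+r_i=\sum_{j\in\mathcal I}\bigl[v_j(S)-c_j(K)\bigr]-B_i(\theta_{-i}),
$$

where both sides are $-\infty$ if $c_i(K)=\infty$. Averaging over $i$'s forecast $tr(\cdot\mid K,\eta)$ gives

$$
\overline u_i(\widehat\theta_i;\theta)=W(K;\theta)-B_i(\theta_{-i})\le\max_{K'\in\mathcal K}W(K';\theta)-B_i(\theta_{-i}).\tag{4}
$$

By (2), equality holds when $\widehat\theta_i=\theta_i$, which is incentive compatibility. At truthful reports, (2) is efficiency. Finally, the maximum in (4) is at least $W(\varnothing;\theta)\ge0$, which gives individual rationality when $B_i=0$. □

### 4.4 The Minimum Marginal Contribution Fee

Zero fees are expensive for the centre. Ramchurn et al. therefore charge $i$ the welfare that the others could obtain without it, computed with the least favourable opinions that $i$ might hold. Let $\mathcal K_{-i}$ be the set of feasible allocations in which $i$ takes no part. The fee is

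$$
B_i^*(\theta_{-i})=\inf_{\eta_i'\in H_i}\ \max_{K\in\mathcal K_{-i}}\ \mathbb E_{S\sim tr(\cdot\mid K,\eta_i',\eta_{-i})}\sum_{j\ne i}\bigl[v_j(S)-c_j(K)\bigr].\tag{5}
$$

We use an infimum because an arbitrary trust model need not attain a minimum. The fee is non-negative because $\varnothing\in\mathcal K_{-i}$, and it is finite because values are finite. Hence Proposition 1 gives incentive compatibility and efficiency for this fee too.

**Proposition 2.** *Under Assumption 1, for every trust model, the GTBM with fees $B_i^*$ is individually rational.*

*Proof.* In (5), take $\eta_i'=\eta_i$ and let $K$ attain the maximum. Since $c_i(K)=0$ and $v_i\ge0$, adding the term $j=i$ cannot decrease the sum. Thus $B_i^*(\theta_{-i})\le W(K;\theta)$, and the equality case of (4) gives $\overline u_i(\theta_i;\theta)\ge0$. □

The proof is unchanged if $\mathcal K_{-i}$ excludes $i$ only as a performer.

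## 5. Computing the Allocation

We turn to the problem of evaluating (2). We first recall the hypergraph formulation of Ramchurn et al. and then determine its complexity.

### 5.1 The Search Space

Requesters list valuations $v_i(T)$ and performers list bids $c_j(T)$ for non-empty bundles $T\subseteq\mathcal T$. An unlisted bundle has value zero and cannot be supplied as a bid. The trust model gives the probability $p_{ij}(\tau)$ that $j$ completes task $\tau$ for $i$. All numbers are rational and written in binary.

There is a *node* $(\tau,j)$ whenever $\tau$ occurs in a bid of $j$. There are two kinds of weighted hyperedge:

- Each bid $c_j(T)$ gives a *bid edge* $\{(\tau,j):\tau\in T\}$, owned by $j$, of weight $c_j(T)$.
- Each valuation $v_i(T)$, together with a choice of one node $(\tau,f(\tau))$ for every $\tau\in T$, gives a *valuation edge* on those nodes, owned by $i$. Its weight is the expected value

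$$
\sum_{T'\subseteq T}v_i(T')\prod_{\tau\in T'}p_{i f(\tau)}(\tau)\prod_{\tau\in T\setminus T'}\bigl(1-p_{i f(\tau)}(\tau)\bigr).\tag{6}
$$

**Definition 2.** *A **feasible allocation** selects at most one valuation edge and at most one bid edge per agent. The selected valuation edges must be pairwise disjoint, and each of their nodes must lie in a selected bid edge. Without **free disposal**, each node of a selected bid edge must also lie in a selected valuation edge.*²

**Definition 3.** *The **GTBM task allocation problem** is to find a feasible allocation of maximum welfare, where welfare is the weight of the selected valuation edges minus that of the selected bid edges. Its decision version asks whether a given welfare can be reached.*

An algorithm achieves *ratio* $\rho\ge1$ if it always returns a feasible allocation whose welfare is at least $1/\rho$ times the optimum. The ratio may depend on the instance.

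> ² Ramchurn et al. impose the limit of one edge of each kind per agent in their integer program, but not in their Definition 10. The proof below applies to either version, since every agent in the reduction owns just one edge.

### 5.2 Complexity Results

We use one classical fact (Karp, 1972). The following problem, *Exact Cover*, is NP-complete: given a non-empty finite set $\mathcal T$ and non-empty subsets $T_1,\dots,T_m$, decide whether some of these subsets partition $\mathcal T$.

**Proposition 3.** *With or without free disposal, the decision version of the GTBM task allocation problem is NP-complete. Unless P = NP, no polynomial-time algorithm achieves any finite ratio. Both statements hold even with a single performer who never fails.*

*Proof.* The problem is in NP because a selection of edges can be checked and weighed in polynomial time. Indeed, (6) has at most one non-zero term per listed bundle.

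Given an instance of Exact Cover, take $\mathcal T$ as the set of tasks. One performer, who never fails, makes a single bid for all of $\mathcal T$ at cost $|\mathcal T|-1$. Requester $i$ lists the single valuation $v_i(T_i)=|T_i|$. As there is only one performer, this valuation gives exactly one edge, of weight $|T_i|$. So the instance, including its hypergraph, can be built in polynomial time.

A feasible allocation that rejects the bid serves nobody and has welfare 0. One that accepts the bid serves a set $J$ of requesters with pairwise disjoint bundles, and has welfare

$$
\sum_{i\in J}|T_i|-\bigl(|\mathcal T|-1\bigr)=1-\Bigl|\mathcal T\setminus\bigcup_{i\in J}T_i\Bigr|.\tag{7}
$$

This is 1 if the bundles partition $\mathcal T$, and at most 0 otherwise. Every exact cover gives a feasible allocation under either disposal rule, and the empty allocation is always feasible. Hence the optimum is 1 if an exact cover exists and 0 if not, which proves NP-hardness.

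An algorithm with any finite ratio returns positive welfare exactly when the optimum is positive. If it runs in polynomial time, it therefore decides Exact Cover in polynomial time. □

In particular, a polynomial-time $n^{1-\epsilon}$-approximation would give P = NP. Since P ⊆ ZPP ⊆ NP, it would also give P = ZPP. This is the conclusion of Proposition 7 of Ramchurn et al.

That conclusion does not depend on allowing a zero optimum. Multiply the values and the cost above by $n=m+3$. Then add a fresh task with its own requester, of value 1, and its own infallible performer, of cost 0. There are now $n$ bids and valuations, and the optimum is $n+1$ if an exact cover exists and 1 otherwise. Even ratio $n$ separates these cases.

## 6. Discussion

Proposition 1 recovers Propositions 4–6 of Ramchurn et al. (2009), Proposition 2 recovers the guarantee of their Section 4.4, and Proposition 3 strengthens their Proposition 7. The economic part comes down to (4) and the computational part to (7). Three points about their scope deserve mention.

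- **Beliefs.** Assumption 1 is used once, when the identity is averaged to give (4). As in the original work, the dominant-strategy claim requires agents to take the others' reported opinions at face value. If they do so only for truthful reports, the claim is the ex-post Nash one.

- **Losses and budgets.** Individual rationality holds in expectation, so an agent may still lose money when tasks fail. Neither the original result nor ours asserts budget balance.

- **Source of the hardness.** In general, a valuation produces one edge for every choice of performers, and the hypergraph can be exponentially large. Our instances have one edge per agent and no uncertainty. The problem thus remains hard without that growth: it is already hard to tell whether the requests can more than pay for a single bid.
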